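# Constant-Competitive Delay and Cost Optimization in Computational Offloading with Unknown Processing Times and One Restart

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider tasks with known offloading costs and unknown processing times, to be run on $m$ identical local processors and one remote processor that needs $\rho$ times the local run time. The objective is the makespan plus the weighted offloading cost. For this model, in which a task may be restarted or run locally and remotely at once, Champati and Liang obtained an $O(\sqrt m)$ competitive ratio with two restarts per task. We propose a deterministic Budgeted-One-Restart (BOR) algorithm, which starts each task once locally and at most once remotely. Its competitive ratio is at most $13/4$ for all $m$ and $\rho\ge0$, and at most $3$ whenever $\rho m\le 1/2$ or $\rho m\ge1$. We also show that for $0<\rho<1$ no deterministic algorithm has a ratio below $3-\rho-4/\sqrt m$, however many restarts it uses. Thus, outside the range $1/2<\rho m<1$, BOR is asymptotically optimal among deterministic algorithms as $m\to\infty$ and $\rho\to0^+$. Finally, we obtain the ratio $5/2$ for $\rho=0$, and $13/2$ for tasks with unknown arrival times.

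**Index Terms**—Computational offloading, offloading cost, task restart, semi-online algorithms, competitive ratio

## 1 Introduction

A scheduler with access to a remote cloud can shorten a computation by paying to move some tasks there. Long tasks with little data are the best candidates. However, while the data size is visible in advance, the length of a task often becomes known only when it finishes.

Champati and Liang [1] modeled this situation with $m$ identical local processors and one remote processor of relative speed $1/\rho$. Their problem $\mathcal P_{\rm sum}$ is to minimize the makespan plus the weighted offloading cost. They solved it through the problem $\mathcal P_{\max}$ of minimizing the larger of these two terms. Their Greedy-One-Restart (GOR) algorithm is $O(\sqrt m)$-competitive for special values of $\rho$, and their Greedy-Two-Restart (GTR) algorithm is $O(\sqrt m)$-competitive for all $\rho$. For $m\ge2$, the bound for GTR on $\mathcal P_{\rm sum}$ is
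$$3+4\sqrt{2m}+\sqrt{1+4m}.$$
To our knowledge, it has not been improved.

We show that the dependence on $m$ is unnecessary, and we identify the right constant for most parameters. We work with $\mathcal P_{\rm sum}$ directly. While all local processors are busy, a task is charged a $1/m$ share of the time for which it runs. Once every task has started, a budget computed from the observed run times determines when to stop waiting for the remaining ones.

Our contributions are as follows.

- For tasks available at time zero, we propose BOR, which restarts each task at most once and runs in $O(n\log n)$ time on $n$ tasks. It is $13/4$-competitive for $\mathcal P_{\rm sum}$ and $13/2$-competitive for $\mathcal P_{\max}$, for all $m$ and $\rho$. It is $3$-competitive for $\mathcal P_{\rm sum}$ unless $1/2<\rho m<1$ (Theorem 1). For the default setting of [1], $m=50$ and $\rho=1/m$, the guarantee improves from about $57$ to $3$.
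- For $0<\rho<1$, we prove a lower bound of $3-\rho-4/\sqrt m$ for every deterministic algorithm for $\mathcal P_{\rm sum}$ (Theorem 2). Hence further restarts give no asymptotic gain where BOR is $3$-competitive and $\rho>0$. For $1/2<\rho m<1$, an asymptotic gap of at most $1/4$ remains.
- We extend BOR to obtain, for $\mathcal P_{\rm sum}$, the ratio $5/2$ when $\rho=0$ (Theorem 3) and $13/2$ under dynamic arrivals (Theorem 4).

Section 2 reviews related work, and Sections 3 and 4 give the model and preliminaries. Section 5 presents BOR, and Section 6 derives its competitive ratio. Section 7 proves the lower bound, Section 8 gives the extensions, and Section 9 concludes.

## 2 Related Work

### 2.1 Offloading with Unknown Processing Times

The closest work is [1]. Besides its model, we adopt three of its ideas: running expensive tasks locally first, cancelling a task after a time proportional to its cost, and letting a local and a remote copy compete near the end of the schedule. Our cancellation thresholds, stopping rule and analysis are different. A single restart is also used in [2], for makespan minimization when the processing times are known on some of the processors.

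### 2.2 Minimizing Makespan Plus Penalty

For $\rho=0$, offloading amounts to rejecting a task at a penalty. Bartal et al. [3] gave an optimal $(3+\sqrt5)/2$-competitive algorithm for tasks presented one by one, and Baba et al. [4] added predictions to that model. Both assume that a processing time is known when the task is presented. Comparing a penalty with a $1/m$ share of the processing time, and comparing accumulated penalties with the length of one task, both come from [3]. Waiting until the time spent matches the price of an alternative is the rent-or-buy principle of [5].

### 2.3 Minimizing Makespan on Parallel Processors

List scheduling [6] is $(2-1/m)$-competitive on identical processors without knowing the processing times. Shmoys et al. [7] proved a matching deterministic lower bound and used restarts to obtain logarithmic ratios on related and unrelated processors. Our lower bound extends their adversary, which reveals long tasks last, and we use their batching method for dynamic arrivals.

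Sheffield and Westover [8] and Jeang and Podolskii [9] studied one fast processor and unlimited slow ones, with known processing times and no costs. As in [9], our analysis classifies the work of the fast processor by where the optimum places it.

## 3 System Model

### 3.1 Processing, Cost, and Restarts

There are $n$ independent tasks, available at time zero. Task $j$ takes time $u_j>0$ on any of the $m$ local processors and time $\rho u_j$ on the remote processor, where $\rho\ge0$. Each processor runs one task at a time. To *offload* task $j$ is to start it on the remote processor. This incurs a cost $a_j\ge0$, which includes the weight given to cost in the objective.

A cancelled task loses its progress. As in [1, Remark 1], a task may run locally and remotely at the same time. It finishes when either copy completes, and the other copy is then stopped. The offloading cost is never refunded.

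Let $C$ be the makespan of a schedule and $\Gamma$ its total offloading cost. Problem $\mathcal P_{\rm sum}$ minimizes $\Upsilon=C+\Gamma$, and $\mathcal P_{\max}$ minimizes $\max\{C,\Gamma\}$.

### 3.2 Semi-online Scheduling

A semi-online algorithm knows $m$, $\rho$ and all $a_j$, but learns $u_j$ only when task $j$ finishes. It is $\theta$-competitive if, on every instance, its objective value is at most $\theta$ times that of an optimal offline schedule. An offline schedule gains nothing from running a task more than once.

## 4 Preliminary Analysis

Fix any offline schedule, with makespan $T$ and offloading cost $A$. Let $L$ and $R$ be the sets of tasks that it runs locally and remotely. Then $A=\sum_{j\in R}a_j$, and
$$u_j\le T\ \ (j\in L),\qquad \sum_{j\in L}u_j\le mT,\qquad X\triangleq\sum_{j\in R}\rho u_j\le T. \tag{1}$$
We write $v^+=\max\{v,0\}$.

**Lemma 1.** *For $0\le\Delta\le T$, we have $\sum_{j\in L}(u_j-\Delta)^+\le m(T-\Delta)$.*

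*Proof.* This is clear if $L$ is empty. Otherwise $T>0$, and $u_j\le T$ gives $(u_j-\Delta)^+\le(1-\Delta/T)u_j$. Sum over $L$ and use (1). □

A slow remote processor can simply be ignored.

**Lemma 2.** *If $\rho>1/2$, list scheduling on the local processors has $\Upsilon\le3T$.*

*Proof.* By (1), $\sum_i u_i\le(m+2)T$, and $u_i\le2T$ for every $i$. If task $j$ finishes last, then
$$\Upsilon=C\le\frac1m\sum_iu_i+\Big(1-\frac1m\Big)u_j\le3T. \qquad\square$$

For $\rho>1/2$, BOR is defined to be local list scheduling. The description and lemmas in Sections 5 and 6 assume $\rho\le1/2$.

## 5 The BOR Algorithm

### 5.1 Design Consideration

The quantity $x=\rho m$ is the ratio of total local speed to remote speed. If $x<4/5$, BOR cancels long tasks and leaves them to the remote processor. If $x\ge4/5$, this could overload the remote processor, so every local copy runs until its task finishes. Define
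$$\beta=\begin{cases}2,& x\le\frac12\ \text{ or }\ x\ge1,\\[2pt] \frac12\big(1+x+\sqrt{(1+x)^2+4}\big),&\frac12<x<\frac45,\\[2pt] 1+\frac1x,&\frac45\le x<1.\end{cases}$$
Then $2\le\beta\le9/4$, and
$$\beta\ge1+x+\frac1\beta\ \text{ if }x<\frac45,\qquad \beta-1=\max\Big\{1,\frac1x\Big\}\ \text{ if }x\ge\frac45. \tag{2}$$

Thresholds for individual tasks are not sufficient near the end of the schedule, where one task can keep $m-1$ processors waiting. BOR therefore also keeps a common budget. When the elapsed time reaches this budget, it may send all remaining tasks to the remote processor.

### 5.2 Algorithm Description

Index the tasks so that $a_1\ge\dots\ge a_n$, and let $c_j=ma_j$. Let $b_j$ be the time at which task $j$ starts locally, and let $t_0=b_n$. Let $y_j(t)$ be the local processing that task $j$ has received by time $t$, and let $p_j=y_j(t_0)$. For $t\ge t_0$, the budget of task $j$ is
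$$W_j(t)=\begin{cases}p_j+\min\{p_j,c_j\},&\text{if $j$ has finished by $t$ without being offloaded},\\ \max\{p_j,c_j\},&\text{otherwise.}\end{cases}$$
These values are known at time $t$.

**Algorithm 1: Budgeted-One-Restart (BOR).** Maintain a queue $Q$, initially empty. At each instant, first remove finished tasks from the processors and from $Q$. Then repeatedly apply the lowest-numbered applicable rule. Rules 3 and 5 apply only after all tasks have started.

1. If a local processor is free and some task has not started, start the lowest-indexed such task on it.
2. (Only if $x<4/5$.) If some task has not started and a task $j$ has been running locally for time $\beta c_j$, cancel $j$ and add it to $Q$.
3. If task $j$ is running locally at time $t_0+c_j$, add it to $Q$, once. Its local copy continues.
4. If the remote processor is free and $Q$ is nonempty, remove the lowest-indexed task from $Q$ and offload it.
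5. (*Flush.*) Suppose that at time $t$ the remote processor is free, $Q$ is empty, every unfinished task has $p_j\le\beta c_j$, and
$$mt\ge\sum_{j=1}^nW_j(t).$$
Then stop using Rules 1–5. From now on, whenever the remote processor is free, offload the highest-indexed unfinished task. Local copies continue.

Each task starts once locally and at most once remotely. There are $O(n)$ events, and the sum of the budgets can be updated at each completion. With priority queues, the run time is $O(n\log n)$.

### 5.3 Basic Properties

From now on, $C$, $\Gamma$ and $\Upsilon$ refer to BOR. Let $\delta_j=1$ if BOR offloads task $j$, and $\delta_j=0$ otherwise. Let $z_j(t)\le\rho u_j$ be the time that the remote processor spends on $j$ after time $t$. "Just before $t$" means on an interval $(t-\epsilon,t)$ that contains no event.

All local processors are busy until $t_0$, so
$$\sum_j y_j(t)=mt\quad(0\le t\le t_0),\qquad y_j(b_l)=0\quad(j\ge l). \tag{3}$$
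By Rule 2 and (2), every task satisfies
$$\frac{p_j}m\le\beta a_j\ \text{ if }x<\frac45,\qquad \frac{p_j}m\le(\beta-1)\rho u_j\ \text{ if }x\ge\frac45. \tag{4}$$

We call an offloaded task *cancelled*, *overdue* or *flushed* according to whether Rule 2, 3 or 5 selected it. Then
$$u_j\ge p_j=\beta c_j\ \text{ if $j$ is cancelled},\qquad u_j\ge p_j+c_j\ \text{ if $j$ is overdue}. \tag{5}$$

The rules also give the following properties.

- **(P1)** A task that is not cancelled runs locally from $b_j$ until it finishes. If it is in $L$, it finishes by $b_j+T$.
- **(P2)** If the flush occurs at time $r$, every task unfinished at $r$ is running locally and has $c_j>r-t_0$. The remote processor is busy throughout $(r,C)$.
- **(P3)** If $t_0<t\le C$ and the remote processor is idle just before $t$, then the flush has not occurred before $t$. Just before $t$, the queue is empty, and every unfinished task is running locally and has $c_j\ge t-t_0$.

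## 6 Competitive Ratio Analysis

### 6.1 Bounds Common to Both Cases

The next three lemmas give conditions under which $\Upsilon$ is at most
$$B\triangleq2T+(\beta-1)X+(\beta+1)A.$$
Note that $B\le(\beta+1)(T+A)$.

**Lemma 3.** *Let $l\in L$ be a task that is not cancelled and finishes at time $f\ge t_0$, and let $q_j=y_j(b_l)+\delta_jc_j$. Suppose that the remote processor runs tasks of $R$ throughout $(f,C)$, that every task unfinished at $f$ has $p_j\le\beta c_j$, and that $\sum_{j\in L}q_j\le mT$. Then $\Upsilon\le B$.*

*Proof.* We have $f\le b_l+T$ and $C-f=\sum_{j\in R}z_j(f)$. Applying (3) at time $b_l$,
$$\Upsilon\le T+\frac1m\sum_{j\in L}q_j+\sum_{j\in R}\Big(\frac{p_j}m+z_j(f)+a_j\Big).$$
If $j\in R$ is unfinished at $f$, its term is at most $(\beta+1)a_j+\rho u_j$. Otherwise $z_j(f)=0$ and (4) applies. In both cases the term is at most $(\beta+1)a_j+(\beta-1)\rho u_j$. □

The next lemma shows that the budget does not make BOR wait too long.

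**Lemma 4.** *Let $t_0<t\le C$. Suppose that the remote processor is idle just before $t$ and busy throughout $(t,C)$. If every task unfinished just before $t$ is in $R$ and has $p_j\le\beta c_j$, then $\Upsilon\le B$.*

*Proof.* Let $W_j$ denote the budgets just before $t$. By (P3), the flush has not occurred, although all its conditions other than the budget inequality hold. Hence $mt\le\sum_jW_j$, and
$$\Upsilon\le\sum_j\Big(\frac{W_j}m+\delta_ja_j+z_j(t)\Big).$$

A task $j\in L$ has finished before $t$, so $z_j(t)=0$. If $\delta_j=0$, then $W_j\le2p_j\le 2u_j$. If $\delta_j=1$, then (5) gives $W_j+c_j\le2u_j$. The terms of $L$ therefore sum to at most $2T$.

If $j\in R$ is unfinished just before $t$, then $W_j\le\beta c_j$, so its term is at most $(\beta+1)a_j+\rho u_j$. Otherwise its term is at most $\max\{p_j/m,a_j\}+a_j$. By (4), both bounds are at most $(\beta+1)a_j+(\beta-1)\rho u_j$. □

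Conversely, the budget is large enough to pay for tasks that are flushed although the offline schedule keeps them local.

**Lemma 5.** *Suppose that some task of $L$ is flushed, and let $l$ be the lowest-indexed one. If no cancelled task of $L$ has index below $l$, then $\Upsilon\le B$.*

*Proof.* Let $r$ be the time of the flush, and write $W_i=W_i(r)$. We apply Lemma 3 to $l$. Its first two conditions follow from Rule 5 and the choice of $l$. It remains to show that $\sum_{i\in L}q_i\le mT$.

Every offloaded task $i\in L$ has $i\ge l$. For flushed and cancelled tasks this holds by assumption. For an overdue task it follows from $c_i\le r-t_0<c_l$. Thus, for $i\in L$, we have $q_i=c_i$ if $\delta_i=1$, and $q_i\le p_i$ otherwise.

If every offloaded $i\in L$ has $c_i\le u_i$, the result follows from (1). Otherwise, choose an offloaded $j\in L$ with $u_j<c_j$. By (5) it is flushed, so $\Delta\triangleq r-b_j\le u_j$. In particular, $\Delta\le T$ and $\Delta<c_j$. We claim that
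$$q_i\le W_i-y_i(b_j)+(u_i-\Delta)^+\qquad\text{for all }i\in L. \tag{6}$$

**Case 1:** $i\ge j$. Here $y_i(b_j)=y_i(b_l)=0$. Either $q_i=0$, or $i$ is offloaded and $q_i=c_i\le W_i$.

**Case 2:** $i<j$ and $i$ is unfinished at $r$. It runs locally throughout $(b_j,r)$, so $u_i-\Delta\ge y_i(b_j)$. The right side of (6) is at least $W_i=\max\{p_i,c_i\}\ge q_i$.

**Case 3:** $i<j$ and $i$ has finished by $r$ without being offloaded. Since $c_i\ge c_j>\Delta$, the right side is at least $\min\{p_i,c_i\}+(p_i-c_i)^+=p_i\ge q_i$.

**Case 4:** $i<j$ and $i$ has been offloaded and has finished by $r$. Since $c_i\ge c_j>r-t_0$, it is not overdue, so it is cancelled. Then $u_i-\Delta\ge(\beta-1)c_i\ge q_i$, and $W_i\ge y_i(b_j)$.

This proves (6). Every task, including those of $R$, has $W_i\ge p_i\ge y_i(b_j)$. Hence Rule 5, (3) and Lemma 1 give
$$\sum_{i\in L}q_i\le\sum_{i=1}^n\big(W_i-y_i(b_j)\big)+m(T-\Delta)\le m(r-b_j)+m(T-\Delta)=mT. \qquad\square$$

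### 6.2 The Case of Small $\rho m$

**Lemma 6.** *If $x<4/5$, then $\Upsilon\le\max\{B,\ \beta T+X+(\beta+1)A\}$.*

*Proof.* In this case every task has $p_j\le\beta c_j$. Let $\gamma=\beta-1/\beta$. By (2) and $\beta\ge2$,
$$\gamma\ge\max\{1+x,\ 1+1/\beta\}.$$
Suppose that the remote processor is busy throughout $(t,C)$, where $t=t_0+\tau$ and $\tau\ge0$. Let $g_j=p_j+\delta_jc_j+mz_j(t)$. By (3) and (4),
$$\Upsilon\le\tau+\frac1m\sum_{j\in L}g_j+X+(\beta+1)A.$$
It therefore suffices either to apply one of Lemmas 3–5, or to find such a $t$ with
$$\tau+\frac1m\sum_{j\in L}g_j\le\beta T. \tag{7}$$
We always have $mz_j(t)\le xu_j$. By (5), $p_j+\delta_jc_j$ is at most $(1+1/\beta)u_j$ for a cancelled task, and at most $u_j$ for a task that is neither cancelled nor flushed.

**Case 1:** Some task of $L$ is flushed. Let $l$ be the lowest-indexed one. By Lemma 5, we may assume that some $i\in L$ with $i<l$ is cancelled. Then $c_l\le c_i\le u_i/\beta\le T/\beta$.

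Take $t$ to be the time of the flush, so that $\tau<c_l$. At most $m$ tasks are flushed. Each flushed $j\in L$ has $p_j\le u_j-\tau$ and $c_j\le c_l$, so $g_j\le\gamma u_j+c_l-\tau$. Every other $j\in L$ has $z_j(t)=0$, so $g_j\le\gamma u_j$. The left side of (7) is thus at most $\gamma T+c_l\le\beta T$.

**Case 2:** No task of $L$ is flushed. Take the smallest $t\in[t_0,C]$ such that the remote processor is busy throughout $(t,C)$. If $\tau=0$, then (7) follows from $g_j\le(1+1/\beta+x)u_j\le\beta u_j$.

If $\tau>0$, the remote processor is idle just before $t$. By (P3), all cancelled tasks have finished by then, so $g_j\le\gamma u_j$ for every $j\in L$. This gives (7) when $\tau\le T/\beta$.

Finally, let $\tau>T/\beta$. If all tasks unfinished just before $t$ are in $R$, Lemma 4 applies. Otherwise, let $l$ be a task of $L$ that finishes last. By (P3), $l$ is not cancelled and $c_l\ge\tau>T/\beta$. After $l$ finishes, the remote processor runs tasks of $R$ until $C$. A cancelled $j\in L$ has $c_j\le T/\beta<c_l$, so $j>l$ and $q_j=c_j\le u_j$. Every other $j\in L$ has $q_j\le p_j+\delta_jc_j\le u_j$. Hence Lemma 3 applies. □

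### 6.3 The Case of Large $\rho m$

Without cancellation, a task of $R$ can delay the schedule twice, first locally and then remotely. The priority order in Rule 4 limits this effect.

**Lemma 7.** *If $x\ge4/5$, then $\Upsilon\le(\beta+1)(T+A)$.*

*Proof.* No task is cancelled, so by Lemma 5 we may assume that no task of $L$ is flushed. By (5),
$$p_j+\delta_jc_j\le u_j\qquad(j\in L). \tag{8}$$
Scale all times and costs so that $T=1$, and let $\lambda=\beta-1=\max\{1,1/x\}$. Since $\rho\le1/2$ and $\rho m\ge4/5$, we have $m\ge2$. Therefore,
$$\lambda\rho=\max\{\rho,1/m\}\le1/2. \tag{9}$$
Also, $mt_0\le\sum_ju_j\le m+1/\rho$, so $p_j\le t_0\le\beta$ for every $j$.

Take the smallest $t\in[t_0,C]$ such that the remote processor runs tasks of $R$ throughout $(t,C)$, and let $\tau=t-t_0$. If $\tau>0$, then just before $t$ the remote processor is idle or runs a task of $L$.

Suppose first that $\tau>1$. By (P1), all tasks of $L$ finish before $t$, so the remote processor is idle just before $t$. Every task unfinished then has $c_j\ge\tau>1$, and hence $p_j\le\beta c_j$. Lemma 4 applies.

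Now let $\tau\le1$. We claim that every $j\in R$ unfinished at $t$ satisfies
$$(1-\rho)(p_j-\beta c_j)\le(1-\tau)(p_j+\tau). \tag{10}$$
This is immediate if $\tau\le\rho$. For $\tau>\rho$ there are three cases.

**Case 1:** The remote processor is idle just before $t$. Then $c_j\ge\tau$ and $p_j\le\beta$, so $p_j-\beta c_j\le(1-\tau)p_j$. This implies (10).

**Case 2:** Just before $t$ it runs a task $l\in L$ with $l<j$. Then $p_j+\tau=t-b_j\le t-b_l\le1$. Thus
$$(1-\tau)(p_j+\tau)=p_j+\tau(1-\tau-p_j)\ge p_j,$$
which implies (10).

**Case 3:** Just before $t$ it runs a task $l\in L$ with $l>j$. Rule 4 offloaded $l$ at a time no earlier than $t-\rho$. Task $j$ had not been offloaded by then, since it is still unfinished. It was not in $Q$ either, since it has priority over $l$. Hence $c_j\ge\tau-\rho$.

Both $j$ and $l$ run locally throughout $(t_0,t)$, so $mt_0\le m+1/\rho-2\tau$. As $2\rho\tau\le1$, this gives
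$$p_j\le t_0\le1+\frac{1-2\rho\tau}{x}\le\beta-2\lambda\rho\tau.$$
Using $\beta\le2\lambda$ and (9), we obtain
$$p_j-\beta(1-\rho)\le\rho(\beta-2\lambda\tau)\le2\lambda\rho(1-\tau)\le1-\tau.$$
Therefore,
$$(1-\rho)(p_j-\beta c_j)-(1-\tau)p_j\le(\tau-\rho)\big(p_j-\beta(1-\rho)\big)\le\tau(1-\tau),$$
which is (10).

Next we use (10) to show that every $j\in R$ satisfies
$$\frac{p_j}m+z_j(t)\le\beta a_j+(\beta-\tau)\rho u_j. \tag{11}$$
If $j$ has finished by $t$, this follows from (4) and $\tau\le1$. Otherwise, its local copy runs for as long as its remote copy does, so $p_j+\tau\le u_j-z_j(t)$. Let $\kappa=\lambda\rho(1-\tau)/(1-\rho)$, which lies in $[0,1]$ by (9). From (10) and $1/m\le\lambda\rho$,
$$\begin{aligned}\frac{p_j}m-\beta a_j+z_j(t)&\le\kappa u_j+(1-\kappa)z_j(t)\\&\le\kappa u_j+(1-\kappa)\rho u_j\\&=(\beta-\lambda\tau)\rho u_j.\end{aligned}$$
Since $\lambda\ge1$, (11) follows.

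Finally, (1), (3), (8) and (11) give
$$\begin{aligned}\Upsilon&\le\tau+\frac1m\sum_{j\in L}(p_j+\delta_jc_j)+\sum_{j\in R}\Big(\frac{p_j}m+z_j(t)+a_j\Big)\\&\le\tau+1+(\beta-\tau)+(\beta+1)A\\&=(\beta+1)(1+A). \qquad\square\end{aligned}$$

### 6.4 The Competitive Ratio

**Theorem 1.** *For every $m\ge1$ and $\rho\ge0$, with all tasks available at time zero, BOR is $(\beta+1)$-competitive for $\mathcal P_{\rm sum}$. This ratio is at most $13/4$, and it is $3$ if $\rho m\le1/2$ or $\rho m\ge1$. For $\mathcal P_{\max}$, BOR is $2(\beta+1)$-competitive.*

*Proof.* Since $X\le T$, Lemmas 2, 6 and 7 give $\Upsilon\le(\beta+1)(T+A)$ for every offline schedule. The last statement follows from $\max\{C,\Gamma\}\le\Upsilon$ and $T+A\le2\max\{T,A\}$. □

**Remark 1:** We have not optimized the constant for $\mathcal P_{\max}$. For $m=1$, the bounds of [1] for that auxiliary problem are smaller than ours.

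## 7 Lower Bound

The ratio $3$ reflects three delays that an offline schedule overlaps. A semi-online algorithm must first clear the short tasks, then identify a long task among several candidates, and only then complete that task.

**Theorem 2.** *For every $m\ge1$ and $0<\rho<1$, every deterministic semi-online algorithm for $\mathcal P_{\rm sum}$ has competitive ratio at least $3-\rho-4/\sqrt m$. This holds with any number of restarts and simultaneous copies.*

*Proof.* Let $k=\lceil\sqrt m\,\rceil\le m$, let $M\ge2$ be an integer, and let $\epsilon=1/M$. There are $(m-k)M+k+1$ tasks, each with cost $1/k$.

The *progress* of a task is the most work that any one of its copies has done so far, in units of local time. It grows at rate at most $1/\rho$, and at rate at most $1$ if the task is never offloaded. The adversary assigns processing times as follows, breaking ties by index.

- The first $(m-k)M$ tasks to reach progress $\epsilon$ are *short*, with $u_j=\epsilon$. Let $t_1$ be the time at which the last of them finishes, with $t_1=0$ if $m=k$.
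- The first $k$ other tasks to reach progress $1$ are *medium*, with $u_j=1$. Let $t_2$ be the time at which the last of them finishes.
- The remaining task is *long*, with $u_j=1/\rho$.

We may assume that the algorithm finishes all tasks. Since it is deterministic, it behaves in the same way on the resulting fixed instance.

Each short task either costs $1/k\ge\epsilon/m$ or uses $\epsilon$ units of local processing before $t_1$. Hence $t_1$ plus the cost paid for short tasks is at least $1-k/m$.

At time $t_1$, each medium task has progress at most $\epsilon$. Either all $k$ of them are offloaded, at a total cost of at least $1$, or $t_2-t_1\ge1-\epsilon$.

At time $t_2$, the long task has progress at most $1$, so $C-t_2\ge1-\rho$. Adding the three bounds,
$$\Upsilon\ge3-\rho-\frac km-\epsilon.$$

An offline schedule offloads only the long task. It gives each medium task its own processor and places $M$ short tasks on each other processor. Its total cost is $1+1/k$, so the ratio is at least
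$$\frac{3-\rho-k/m-\epsilon}{1+1/k}\ge3-\rho-\epsilon-\frac km-\frac3k.$$
The convex function $v\mapsto v/m+3/v$ equals $4/\sqrt m$ at $v=\sqrt m$ and at $v=3\sqrt m$, and $k$ lies between these points. Letting $M\to\infty$ completes the proof. □

For example, when $\rho=1/m$ and $m\ge2$, the optimal deterministic competitive ratio lies between $3-5/\sqrt m$ and $3$.

## 8 Extensions

Both extensions use the fact that the cost paid by BOR never exceeds its makespan.

**Lemma 8.** *BOR satisfies $\Gamma\le C$.*

*Proof.* For $\rho>1/2$ we have $\Gamma=0$, so let $\rho\le1/2$. If the flush occurs at time $r$, every task that is ever offloaded has $W_j(r)\ge c_j$, and so $\Gamma\le r\le C$. Otherwise, every offloaded task is cancelled or overdue and has run locally for at least $c_j$. Then $m\Gamma$ is at most the total local processing, which is at most $mC$. □

### 8.1 The Case of $\rho=0$

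Theorem 2 relies on a task that keeps the remote processor busy for as long as the optimal makespan. No such task exists when $\rho=0$, and a smaller ratio is possible.

**Theorem 3.** *For $\rho=0$, with all tasks available at time zero, BOR run with the costs $\frac23a_j$ is $5/2$-competitive for $\mathcal P_{\rm sum}$ with the original costs.*

*Proof.* Measure $\Gamma$ and $A$ in the original costs. Here $\beta=2$ and $X=0$, so Lemma 6 gives $C+\frac23\Gamma\le2T+2A$. Lemma 8 gives $\frac23\Gamma\le C$. Therefore,
$$C+\Gamma\le\frac54\Big(C+\frac23\Gamma\Big)\le\frac52(T+A). \qquad\square$$

### 8.2 Dynamic Task Arrivals

Suppose that tasks arrive at unknown times and that $a_j$ is revealed on arrival. We use the batching method of [7], as in [1]. Whenever no batch is in progress and some tasks are waiting, Dynamic-BOR runs BOR on all waiting tasks as a new batch.

**Theorem 4.** *For every $m\ge1$ and $\rho\ge0$, Dynamic-BOR has competitive ratio at most $2(\beta+1)\le13/2$ for $\mathcal P_{\rm sum}$ with dynamic arrivals.*

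*Proof.* Let $\theta=\beta+1$. Suppose that batch $i\in\{1,\dots,K\}$ starts at $S_i$, lasts $C_i$ and costs $\Gamma_i$. By Lemma 8, the batches before $i$ cost at most $S_i$ in total.

Fix an optimal offline schedule with makespan $T$ and cost $A$, of which $A_i$ is paid for tasks of batch $i$. If all tasks of batch $i$ arrive at or after time $s$, this schedule runs them within $[s,T]$. Theorem 1 then gives
$$C_i+\Gamma_i\le\theta(T-s+A_i).$$

If all tasks of batch $K$ arrive at $S_K$, then
$$\Upsilon\le2S_K+\theta(T-S_K+A_K)\le\theta(T+A).$$
Otherwise, $S_K=S_{K-1}+C_{K-1}$, and all tasks of batch $K$ arrive after $S_{K-1}$. In that case,
$$\Upsilon\le2S_{K-1}+\theta(T+A_{K-1})+\theta(T-S_{K-1}+A_K)\le2\theta(T+A). \qquad\square$$

## 9 Conclusion

With one remote processor and unknown processing times, one restart per task suffices to keep the makespan plus offloading cost within a factor $13/4$ of the optimum. For $\rho m\notin(1/2,1)$ the factor is $3$, which is asymptotically optimal among deterministic algorithms as $m\to\infty$ and $\rho\to0^+$. We have not determined the optimal constant for $1/2<\rho m<1$ or for $\rho=0$. Our results concern the worst case, and the average performance of BOR remains to be studied, as do randomized algorithms and multiple remote processors.
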